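# A Short Proof of the Rate-Distortion Guarantee for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks for a predictor that remains accurate on domains absent from training. The paper *A Rate-Distortion Approach to Domain Generalization* shows that two information bottleneck programs, Twins-ERM and Twins-IRM, find such a predictor in a linear classification model. Its proof uses four entropy lemmas and takes two further steps from earlier work. In this paper, we give a self-contained proof of about half a page. We first observe that averaging out the spurious noise keeps a correct classifier correct, because half-lines are convex. We then write the penalty as rate minus relevance, a form in which noise hurts both terms. One argument covers both of the original theorems, and it needs neither a margin nor bounded invariant features.

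## 1 Introduction

A classifier can fit its training data through features that have no stable connection to the label, such as the background of an image. It then fails when those features change. Invariant risk minimization (IRM) (Arjovsky et al., 2019) was designed to exclude such features, but it can retain them when the invariant features already determine the label. Ahuja et al. (2021) showed that an entropy penalty repairs this in a linear model.

*A Rate-Distortion Approach to Domain Generalization*, cited below as RDDG, studies a different penalty, which also rewards information about a domain-free latent instance. Its main result (Theorem 3.1 there) says that every minimizer of this penalty among the risk-optimal predictors generalizes to all domains. Its Theorem 3.2 replaces the latent instance by an observable proxy.

The proof in RDDG, the only one we know, compares a solution with a denoised competitor. The penalties are compared through four lemmas, for discrete and continuous variables, with and without conditioning. Strictness comes from examining the extreme points of bounded supports. The feasibility of the competitor and the passage to unseen domains are deferred to two theorems of Ahuja et al. (2021).

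In this paper, we keep the competitor and replace the arguments around it. Our contributions are the following:

- We prove feasibility by taking one conditional mean.
- We compare the penalties using two textbook facts, with no case distinction and no analysis of supports.
- We obtain both theorems at once, for representations of any dimension and without strict separability.

## 2 Preliminary on Domain Generalization

Each domain $e\in\mathcal E_{\rm all}$ has an instance-label pair $(X^e,Y^e)$ with $Y^e\in\{0,1\}$. Only a finite nonempty set $\mathcal E_{\rm train}\subset\mathcal E_{\rm all}$ is observed. The 0-1 risk of a classifier $f$ is $R^e(f)=\mathbb P(f(X^e)\ne Y^e)$.

**Problem 2.1** (Domain generalization). *Using the training domains, find a solution of*

$$\min_f\ \sup_{e\in\mathcal E_{\rm all}}R^e(f).\tag{DG}$$

The domains are related through a latent variable, following Robey et al. (2021). We number assumptions and theorems as in RDDG.

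**Assumption 1** (Domain transformation model). *There are a latent vector $X_{\rm inv}\in\mathbb R^m$ and a measurable map $G$ such that the invariant feature of domain $e$ is $X^e_{\rm inv}=G(X_{\rm inv},e)\in\mathbb R^m$.*

Write $h$ for differential entropy and $I$ for mutual information. The proof uses two standard facts (Cover & Thomas, 2006, Chapters 2 and 8).

- **Conditioning reduces entropy.** If $h(T)$ is finite, then $h(T)-h(T\mid C)=I(T;C)\ge0$, with equality exactly when $T$ and $C$ are independent.
- **Data processing.** If $V$ is independent of $(T,C)$, then $I(T+V;C)\le I(T;C)$.

## 3 Method

### 3.1 Rate Distortion & Information Bottleneck Principle

For $Z\in\mathbb R^d$, RDDG uses the lower bounded entropy of Kirsch et al. (2020),

$$H(Z)=h(Z+\varepsilon),\qquad H(Z\mid C)=h(Z+\varepsilon\mid C),$$

where $\varepsilon$ is uniform on $[0,1]^d$ and independent of everything else. Thus $0\le H(Z\mid C)\le H(Z)$. Given $0\le\lambda<1$ and a conditioning variable $C$, the penalty of a representation $\Phi$ is

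$$L(\Phi)=\sum_{e\in\mathcal E_{\rm train}}L^e(\Phi),\qquad L^e(\Phi)=H(\Phi X^e\mid C)-\lambda H(\Phi X^e).$$

Twins-ERM is the program

$$\min_{w,\Phi}L(\Phi)\quad\text{s.t.}\quad\frac1{|\mathcal E_{\rm train}|}\sum_{e\in\mathcal E_{\rm train}}R^e(w\circ\Phi)\le r.\tag{1}$$

Twins-IRM also requires $w\in\arg\min_{\tilde w}R^e(\tilde w\circ\Phi)$ in every training domain.

Independent noise raises both entropies in $L^e$, and they have opposite signs. We therefore regroup the penalty:

$$L^e(\Phi)=(1-\lambda)\underbrace{h(\Phi X^e+\varepsilon)}_{\text{rate}}-\underbrace{I(\Phi X^e+\varepsilon;C)}_{\text{relevance}}.\tag{2}$$

Noise raises the rate and cannot raise the relevance, so the two effects no longer compete.

### 3.2 Theoretical Guarantee

**Assumption 2** (Linear classification structural equation model). *Let $Y_0=\mathbb 1[w^\star\cdot X_{\rm inv}>0]$. In every domain,*

$$Y^e=Y_0\oplus N^e,\qquad X^e=S(X^e_{\rm inv},X^e_{\rm spu}),$$

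*where $X^e_{\rm spu}\in\mathbb R^o$, $S\in\mathbb R^{(m+o)\times(m+o)}$, and $N^e\sim{\rm Bernoulli}(q)$ with $q\le\frac12$ is independent of $(X_{\rm inv},X^e_{\rm spu})$.*

**Assumption 3** (Invariant feature support overlap). *In every domain, the support of $X^e_{\rm inv}$ lies in the union of its supports over the training domains.*

**Assumption 4** (Strictly separable invariant features). *On that union, $|w^\star\cdot x|$ is bounded away from zero.*

The proof in RDDG relies on five conventions that its statements leave implicit. We adopt them and indicate where they enter that proof.

- **(C1)** The predictor is $x\mapsto\mathbb 1[w\cdot\Phi x>0]$ with $\Phi$ a matrix, and $S$ is invertible (its Equation (41) and its competitor).
- **(C2)** $G$ preserves labels: $Y_0=\mathbb 1[w^\star\cdot X^e_{\rm inv}>0]$ in every domain (its Equations (42) and (46)).
- **(C3)** The noise $W^e$ below is independent of $(X_{\rm inv},C)$ (its Equations (45) and (48)). In particular, a proxy is a separate view with its own noise.
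- **(C4)** A support is the set where the density is positive, as defined by Ahuja et al. (2021), with respect to a common reference measure such as Lebesgue or counting measure (its use of Equation (46) on the support).
- **(C5)** The entropies in $L$ are finite. This is weaker than the boundedness used in its cases b.1 and b.2.

**Theorem 3.1** (RDDG). *Let Assumptions 1–3 hold. In each training domain let $X^e_{\rm spu}=AX^e_{\rm inv}+W^e$, where $A\in\mathbb R^{o\times m}$ and $W^e$ is bounded, has a density and has mean zero. Take $r=q$ and $C=X_{\rm inv}$. Then every solution of Twins-ERM or Twins-IRM has risk $q$ in every domain and solves (DG).*

*Sketch of Proof.* A pair is feasible exactly when it predicts $Y_0$ without error in training. Averaging $\Phi X^e$ over $W^e$ preserves this property. By Equation (2), it also strictly lowers the penalty unless $\Phi$ ignores the spurious feature. A solution thus depends only on the invariant feature, and support overlap carries its correctness to every domain. $\square$

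**Theorem 3.2** (RDDG). *The same conclusion holds when $C=X^{e'}$ is a proxy from a fixed training domain $e'$.*

Appendix A is the complete proof of both theorems. RDDG also requires Assumption 4, which this proof does not use. Appendix B, on which the proof does not depend, treats other readings of entropy and support and shows that (C2)–(C4) cannot simply be dropped.

## 4 Related Work

### 4.1 Relation to the Original Proof

The competitor $\Phi^+$, and the idea that centered noise leaves it feasible, come from Ahuja et al. (2021). The penalty comparison in our Step 3 is the inequality behind Lemmas A.1–A.4 of RDDG, which we derive afresh without their restrictions on supports.

| Task | RDDG | This paper |
|---|---|---|
| The competitor is feasible | Proof of Theorem 4 of Ahuja et al., stated for bounded features with a margin | A mean stays in a half-line |
| Its penalty is no larger | Four lemmas | Equation (2) and the two standard facts |
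| Its penalty is strictly smaller | Events near extreme points of supports | A probability law has no period |
| Unseen domains | Theorem 3 of Ahuja et al. | One null set |

Improving a statistic by taking its conditional mean is the classical Rao–Blackwell device (Blackwell, 1947).

### 4.2 Relation to Other Information Bottleneck Methods

Up to scale, Equation (2) is the deterministic information bottleneck objective of Strouse & Schwab (2017), who showed that it favors noiseless encoders. Nguyen et al. (2022) made the same identification for the entropy of a representation given the label. Their recovery theorem concerns a different model and rests on a form of the entropy power inequality.

With $C$ constant and $\lambda=0$, program (1) is the IB-ERM of Ahuja et al. (2021). Appendix A uses nothing about $C$ beyond (C3), so it also proves the success of IB-ERM and IB-IRM in the present model. Deng & Jia (2022) show that those two methods can fail when the spurious feature is generated in other ways.

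## 5 Conclusion

The guarantee for Twins-ERM and Twins-IRM follows from averaging out the spurious noise. The constraint survives because each class corresponds to a convex set of scores. The penalty falls because the noise adds rate and no relevance. Margins, bounded invariant features and the particular conditioning variable play no role.

## A Proof of Theorems 3.1 and 3.2

**Step 1: the constraints.** Since $N^e$ is independent of $(X^e,Y_0)$, every classifier $f$ satisfies

$$R^e(f)=q+(1-2q)\,\mathbb P(f(X^e)\ne Y_0)\ \ge\ q.\tag{3}$$

If $q=\frac12$, all risks equal $q$ and we are done. Otherwise, the constraint in (1) says exactly that the prediction equals $Y_0$ almost surely in each training domain. By (3), this implies the extra constraint of Twins-IRM, so the two programs coincide.

**Step 2: averaging preserves feasibility.** Let $(w,\Phi)$ be a solution. Split $\Phi S=(P,B)$ into its invariant and spurious blocks, and put $\Phi^+=(P+BA,\,0)S^{-1}$. In a training domain,

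$$\Phi X^e=U+V,\qquad U=\Phi^+X^e=(P+BA)X^e_{\rm inv},\qquad V=BW^e.$$

Condition on $X_{\rm inv}$. This fixes $U$ and $Y_0$, while $V$ still has mean zero. By Step 1, the score $w\cdot(U+V)$ lies almost surely in $(0,\infty)$ if $Y_0=1$, and in $(-\infty,0]$ if $Y_0=0$. Its mean $w\cdot U$ lies in the same half-line. Hence $(w,\Phi^+)$ is feasible.

**Step 3: averaging lowers the penalty.** Suppose $B\ne0$. Then $V$ is not constant, because $W^e$ has a density. Put $T=U+\varepsilon$. Since $V$ is independent of $(T,C)$,

$$I(T+V;C)\le I(T;C),\qquad h(T+V)>h(T+V\mid V)=h(T).$$

The second inequality is strict because $T+V$ is not independent of $V$. Indeed, its law given $V=v$ is that of $T+v$, and distinct translates of a probability law differ. (With a nonzero period, a ball of positive mass would have infinitely many disjoint translates of the same mass.)

As $\lambda<1$, Equation (2) gives $L^e(\Phi)>L^e(\Phi^+)$ in every training domain. This contradicts optimality, so $B=0$.

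**Step 4: unseen domains.** Now $\Phi X^e=PX^e_{\rm inv}$ in every domain. By (C2), the prediction differs from $Y_0$ exactly when $X^e_{\rm inv}$ lies in

$$D=\{x:\ \mathbb 1[w\cdot Px>0]\ne\mathbb 1[w^\star\cdot x>0]\}.$$

By Step 1, $D$ has probability zero in each training domain, so it meets each training support in a set of reference measure zero. By Assumption 3, it has probability zero in every domain. Every risk therefore equals $q$, which is the least possible value by (3). $\blacksquare$

## B Remarks on the Conventions

Below, $H_S$ denotes Shannon entropy, taken to be $+\infty$ for a variable that is not discrete. Logarithms are natural and $q<\frac12$.

### B.1 Shannon Entropy for Discrete Representations

RDDG can also be read as scoring a representation by $H_S$ whenever it is discrete. Both theorems hold under this reading. Only Step 3 needs attention. When $B\ne0$, the variable $U+V$ has no atoms, so the penalty of $\Phi$ is unchanged, but $U$ may be discrete.

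For Theorem 3.1, a discrete $U$ now receives the penalty $-\lambda H_S(U)$ in place of $-\lambda H(U)$. Since $H(U)=I(U;U+\varepsilon)\le H_S(U)$, the competitor only improves.

For Theorem 3.2, use the competitor $\Phi_t=(1-t)\Phi^++t\Phi$ with $0<t<1$. It is feasible by convexity of half-lines, and $\Phi_tX^e=U+tV$ has no atoms. We have $H(U+tV)\ge H(U)$, and

$$H(U+tV\mid C)-H(U\mid C)=I(V;T+tV\mid C)\le I(V;\varepsilon+tV)=h(\varepsilon+tV).$$

The last term tends to zero with $t$, since $\varepsilon+tV$ lies in a cube of side $1+O(t)$. With $L$ as in Section 3.1, it follows that $L(\Phi_t)\le L(\Phi^+)+o(1)<L(\Phi)$ for small $t$.

### B.2 Closed Supports

**Proposition B.1.** *Let $0<\lambda<1$, with $H$ as in Section 3.1. Theorem 3.1 remains true if (C4) is dropped and Assumptions 3 and 4 hold for closed supports.*

*Proof.* Steps 1–3 do not involve supports, so $Z^e:=\Phi X^e=PX^e_{\rm inv}$. For every $t>0$, the pair $(w,t\Phi)$ is feasible with penalty $-\lambda\sum_eH(tZ^e)$.

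Let $Z'$ be an independent copy of $Z=Z^e$. The density of $tZ+\varepsilon$ at $z$ is $\mathbb P(z-tZ'\in[0,1]^d)$. Evaluating it at $z=tZ+\varepsilon$ and using monotone convergence gives

$$H(tZ)\ge-\mathbb E\log\mathbb P\big(\|Z'-Z\|_\infty\le1/t\ \big|\ Z\big)\ \longrightarrow\ H_S(Z)\qquad(t\to\infty).$$

Optimality yields $\sum_eH_S(Z^e)\le\sum_eH(Z^e)<\infty$, so each $Z^e$ is discrete. As $H(Z^e)=H_S(Z^e)-H_S(Z^e\mid Z^e+\varepsilon)$, the conditional entropies all vanish. The atoms of $Z^e$ are therefore at sup-distance at least $1$ from one another.

Let $x$ lie in the closed support of a training domain $e$. Almost surely $X^e_{\rm inv}\notin D$ and $PX^e_{\rm inv}$ is an atom, so there are points $x_n\to x$ with both properties. Separation of the atoms gives $Px_n=Px$ for large $n$. By Assumption 4, $x_n$ and $x$ have the same label for large $n$. Hence $x\notin D$, and Assumption 3 finishes the proof. $\square$

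The argument also shows a limit of the original theorem: for $\lambda>0$ and $C=X_{\rm inv}$, the minimum can be attained only by a discrete representation.

At $\lambda=0$, closed supports are not enough. Let $X_{\rm inv}=(\sigma,\sigma s)$, with $\sigma$ a uniform sign and $s$ independent and uniform on $[0,1]$. Take $w^\star=(1,0)$, $G(x,e)=x$ in training and $G(x,e)=(x_1,0)$ in a test domain. The second invariant coordinate is a feasible representation with the minimal penalty $0$, yet its test risk is $\frac12$.

### B.3 Label Preservation and Independent Noise

Let $m=o=d=1$, $S=\mathrm{Id}$, $A=0$ and $w^\star=1$. Let $X_{\rm inv}$ be a uniform sign, let $G$ be the identity in training, and write $\Phi=(a,b)$.

**Without (C2).** The pair $w=1$, $\Phi=(1,0)$ is a solution for $C=X_{\rm inv}$, since it attains the lower bound $L^e\ge-\lambda\log2$. In a test domain with $G(x,e)=-x$ its risk is $1-q$, whereas a constant classifier has risk $\frac12$ everywhere.

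**Without (C3).** Take two training domains with independent noises, $W^1$ uniform on $[-\frac12,\frac12]$ and $W^2$ uniform on $[-\frac18,\frac18]$. Let $\lambda=\frac13$, and let the proxy be the very same sample $X^1$.

A uniform variable on an interval of length $t$ has $H=g(t)$, where $g(t)=t/2$ for $t\le1$ and $g(t)=\log t+1/(2t)$ for $t\ge1$. Also $H(aX_{\rm inv}+bW^e)\le\log2+H(bW^e)$, with equality for large $a$, where $(1,\Phi)$ is feasible. The least penalty for a given $b$ is thus

$$-\tfrac23\log2+\tfrac23\,g(|b|/4)-\tfrac13\,g(|b|).$$

The last two terms sum to $-|b|/12$ for $|b|\le1$, and their sum tends to $+\infty$ with $|b|$. Some solution therefore has $w=1$, $a>0$ and $b\ne0$. Its risk is $1-q$ in a test domain with $X^e_{\rm inv}=X_{\rm inv}$ and $X^e_{\rm spu}=-(2a/b)X_{\rm inv}$.
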